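# Understanding and Improving the Spread of Credit in GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative flow network (GFlowNet) passes the reward of each object back to the substructures from which the object is built. We ask how evenly a Markovian flow can share this credit, and answer the question for strings built by prepending and appending. The maximum entropy flow is far from even, and no Markovian flow is even on all strings. If the $m$ substrings of a given length in a random string are split into $B$ equal consecutive groups, the two outer groups receive at most $2^{1-B}$ of the credit, in geometric mean. We show that this exponent is sharp. The best credit that can be guaranteed, on typical strings, to all but the $h-1$ outermost substrings on each side is $2^{-(1+o(1))m/h}$ times an equal share, against $2^{-(1-o(1))m}$ for maximum entropy. We also give a one-line backward policy that ignores the reward and raises the credit of a typical substring from exponentially small to inverse polynomial.

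## 1. Introduction

GFlowNets build a discrete object $x$ step by step, and are trained to sample it with probability proportional to a reward $R(x)$ (Bengio et al., 2021; 2023). When $x$ can be built in many orders, many flows give the same sampling distribution. They differ in which parts of $x$ carry its reward.

Shen et al. (2023) argued that this difference matters for generalization, and called it the substructure credit assignment problem. They treat the maximum entropy (MaxEnt) flow as the one that spreads credit the most. To place credit elsewhere, they fit a Markovian backward policy to a guide, and they prove that this succeeds for two strings with one shared substructure.

A compositional reward may depend on many substructures of one object, and early in training we do not know which ones. In both cases we would like no substructure to be starved. This leads to our question: *how evenly can a GFlowNet spread credit over the substructures of an object?*

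We study this in the prepend/append MDP of Shen et al. We find an obstruction that holds for every backward policy, whatever its capacity or knowledge of the reward. Overlapping strings share states, which forces their credit assignments to form a totally nonnegative matrix. An inequality for such matrices shows that the ends of a string receive at most binomial credit, at every resolution.

We then construct backward policies that match this bound, using hashes of substrings. MaxEnt has the optimal exponent when every substring must be covered. Giving up a single substring at each end already halves the best exponent, and giving up $h-1$ divides it by $h$.

## 2. Preliminaries

**Sequence prepend/append MDP.** States are strings over a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. An action adds a letter at either end, and strings of length $n$ are terminal. We identify trajectories with action sequences, so $2^{n-1}$ of them end in each $x$.

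A *backward policy* $P_B$ gives, for each string of length at least two, the probability of deleting its first letter. Otherwise the last letter is deleted. For a positive reward, backward policies correspond one-to-one to Markovian flows that sample from $p^*\propto R$ (Bengio et al., 2023).

**Credit.** Fix $k<n$. A terminal string has $m=n-k+1$ substrings of length $k$, called $k$-mers, which we number from the left. It is *repeat-free* if they are distinct.

**Definition 2.1 (Credit).** The credit $c(i\mid x)$ is the probability that $P_B$, started at $x$, reaches the $k$-mer in position $i$. Equivalently, exactly $i-1$ of its first $m-1$ deletions are on the left.

The credits of $x$ sum to one. For repeat-free $x$, the flow that passes through its $i$-th $k$-mer and ends in $x$ is $R(x)c(i\mid x)$.

**Sources.** A random terminal string is *$h$-stationary* if it consists of the first $n$ letters of a random infinite string whose law is unchanged by deleting the first $h$ letters. For $h=1$ we say *stationary*. A uniform string is stationary, as is a uniformly placed window of a circular genome.

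**Choosing a backward policy.** In this MDP the uniform $P_B$ maximizes the entropy of trajectories (Zhang et al., 2022; Mohammadpour et al., 2024). The policy can also be learned (Malkin et al., 2022; Gritsaev et al., 2025), and Gritsaev et al. (2026) show experimentally that the generation order affects convergence. Da Silva et al. (2026) prove that memory enlarges the set of terminal distributions expressible by certain parametric policies. Our limits concern credit, and they hold even for tabular policies.

Every flow has a Markovian version with the same edge flows (Bengio et al., 2023). That version need not preserve which object each substructure's flow goes to, and this is what $c(i\mid x)$ records. To our knowledge, its best possible spread has not been studied.

## 3. Evaluating the Spread of Credit

**MaxEnt concentrates credit.** Under the uniform backward policy,
$$c(i\mid x)=\binom{m-1}{i-1}2^{1-m}.$$
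Averaging over positions, as Shen et al. do, gives $1/m$, but so does every policy. Almost all the credit lies within a distance of order $\sqrt m$ from the center. This also matters in their Pólya urn model of trajectory balance, where the expected fraction of flow through a $k$-mer stays at its initial value.

We instead measure the least credited substructure, and allow a margin at the two ends.

**Definition 3.1 (Guaranteed share).** For $1\le h\le m/2$, let
$$\sigma_h(x)\triangleq m\min_{h\le i\le m+1-h}c(i\mid x).$$

An even assignment has $\sigma_h=1$. MaxEnt has $\sigma_h=2^{-(1-o(1))m}$ whenever $h=o(m)$. Our main result gives the optimal exponent. All proofs are in §B.

**Theorem 3.2 (The best guaranteed share).** *Let $m/h\to\infty$. Suppose that $x$ is uniform on $\mathcal A^n$, or that $x$ is stationary and is repeat-free with probability tending to one.*

*(a) There are backward policies, independent of the reward, such that with probability tending to one,*
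$$\sigma_h(x)\ge2^{-(1+o(1))\,m/h}.$$

*(b) For any fixed $\varepsilon>0$, no sequence of backward policies has $\sigma_h(x)\ge2^{-(1-\varepsilon)m/h}$ with probability tending to one.*

The theorem covers every margin from $h=1$ to $h=o(m)$, and for uniform strings it covers every $k$. If $\max R/\min R$ stays bounded, it also holds for $x\sim p^*$, since $p^*$ and the uniform distribution then have the same negligible events.

**Remark 1.** *Maximizing the entropy of trajectories does not spread credit over substructures. It misses the best exponent by a factor of $h$.*

## 4. Overlapping Strings and Credit Assignment

A state in the middle of one string may lie at the end of another, and a Markovian policy must treat it the same way in both. We now quantify what this costs. For a given $h$, write
$$c_L(x)\triangleq\sum_{i\le h}c(i\mid x),\qquad c_R(x)\triangleq\sum_{i>m-h}c(i\mid x).$$

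**Theorem 4.1 (Markovian flows under-credit the ends of strings).** *Let $x$ be $h$-stationary and let $B=\lfloor m/h\rfloor\ge2$. For every backward policy,*
$$\mathbb E\log_2\sqrt{c_L(x)\,c_R(x)}\le1-B.\tag{1}$$
*Moreover, if $\min\{c_L(x),c_R(x)\}\ge\eta>0$ with probability at least $1-\delta>1/2$, then*
$$\eta\le2^{-(1-2\delta)(B-1)}.\tag{2}$$

For example, let $m=1000$. An even assignment gives each outer tenth of the positions 10% of the credit. A Markovian flow gives them at most 0.2% in geometric mean, and MaxEnt gives them less than $2^{-500}$.

The proof starts from the total nonnegativity of nearest-neighbor chains, a classical phenomenon (Karlin & McGregor, 1959). Its main step is an inequality for the outer entries of a totally nonnegative matrix (Lemma B.1). We prove it by the elimination of Whitney (1952), in the spirit of bidiagonal factorizations of banded matrices (Cavaretta et al., 1981).

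**Compositional reward functions.** Suppose $R(x)$ counts the occurrences in $x$ of a known set of $k$-mers, called motifs. With $B$ occurrences, each accounts for a fraction $1/B$ of the reward.

**Proposition 4.2 (Equally important motifs receive unequal credit).** *Let $m=Bh$ with $B\ge2$, and let $x$ be $h$-stationary. Suppose each of the $B$ consecutive groups of $h$ positions always holds exactly one motif. The largest credit that a backward policy can guarantee to every motif occurrence, in every string of the support, is exactly $2^{1-B}$.*

An example is a circular sequence with a motif every $h$ letters, tiled by windows $h$ letters apart. Equal credit is already impossible for three motifs.

**Guided trajectory balance.** Shen et al. fit $P_B$ to a guide $g(\tau\mid x)$ with a squared log-ratio loss. They note that a non-Markovian guide cannot be matched exactly. Theorem 4.1 shows that the remaining loss can grow linearly in $m$.

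**Proposition 4.3 (Even guides have irreducible loss).** *Let $x$ be stationary. Suppose that, for every $x$, the guide passes through each of the first and last $k$-mers with probability at least $a/m$. Then every backward policy has*
$$\mathbb E_x\,\mathbb E_{\tau\sim g(\cdot\mid x)}\Big(\ln\frac{P_B(\tau\mid x)}{g(\tau\mid x)}\Big)^2\ \ge\ \frac{2a}{m}\Big((m-1)\ln2-\ln\frac ma\Big)_+^2 .$$

This applies with $a=1/2$ if each $k$-mer adds between 1 and 2 to the reward and the guide credits it proportionally. The resulting GFlowNet can still sample from $p^*$ exactly, but it cannot assign the credit that the guide asks for.

## 5. Hashed Backward Policies

A state does not reveal its position in $x$, but hashes of its content provide landmarks on which overlapping strings agree. We model a hash as a table of independent uniform values in $(0,1)$, indexed by $k$-mers. The table is drawn once and frozen, so each policy below is an ordinary Markovian $P_B$.

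**Block policy.** To match Theorem 4.1, we can afford about $m/h$ fair coin tosses in place of $m-1$. We mark about one in every $h$ substrings of an intermediate length, and toss a coin that matters only when both ends of the state are marked. A second phase spreads credit inside the surviving substring.

The marks come from minimizers (Schleimer et al., 2003; Roberts et al., 2004), with positions reduced modulo $h$ as in Groot Koerkamp & Pibiri (2024). The second phase descends a Cartesian tree (Vuillemin, 1980). The full description is in §B.3.

**Theorem 5.1 (The block policy attains the optimal exponent).** *There is an absolute constant $C$ such that the following holds whenever $b=m/h\ge C$. For every repeat-free $x$, with probability at least $1-Cb^{-1/6}$ over the hashes, the block policy has*
$$\sigma_h(x)\ge2^{-b-Cb^{5/6}}.$$

**Duel policy.** The block policy is tuned to one margin. A simpler policy handles all margins, and all substring lengths from $k$ upward, at once. Fix $p>1$ and give each $k$-mer $s$ the strength $\theta(s)=U(s)^{-p}$, where $U$ is a hash. At a state with first $k$-mer $s$ and last $k$-mer $s'$, set
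$$P_B(\text{delete the first letter})=\frac{\theta(s')}{\theta(s)+\theta(s')}.$$
This is the rule of the gladiator game of Kaminsky et al. (1984). We use its known description by exponential lifetimes (see Winkler, 2004).

For $i+j\le m-1$, let $c(i,j\mid x)$ be the probability of visiting the substring obtained by removing $i$ letters on the left and $j$ on the right.

**Theorem 5.2 (One policy credits all interior substructures).** *Let $\kappa_p=\pi/\sin(\pi/p)$. For every repeat-free $x$ and all $i+j\le m-1$, the duel policy has*
$$\mathbb E_U\ln\frac1{c(i,j\mid x)}\le p\ln(i+j+2)+\kappa_p\Big(\frac{j+1}{i+2}+\frac{i+1}{j+2}\Big)+\ln4 .$$

The middle term has the right order. For $i<j$, apply (1) to substrings of length $n-i-j$ with $h=i+1$. For any policy and any stationary source, the average of $\mathbb E\ln(1/c(i,j\mid x))$ and $\mathbb E\ln(1/c(j,i\mid x))$ is then at least $\lfloor j/(i+1)\rfloor\ln2$.

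With $p=1+(\ln m)^{-1/2}$, a $k$-mer at distance $\Omega(m)$ from both ends has credit at least $m^{-1-o(1)}$, in geometric mean over the hash.

**A randomly placed substructure.** Shen et al. place the important substructure at a uniformly random position. Its typical credit is the geometric mean
$$\Gamma\triangleq\exp\Big(\mathbb E_x\,\frac1m\sum_{i=1}^m\ln c(i\mid x)\Big).$$

**Proposition 5.3 (Typical credit is inverse polynomial, but below an equal share).** *Let $x$ be stationary and always repeat-free. MaxEnt has $\Gamma=e^{-(\ln2-1/2+o(1))m}$, whereas*
$$\tfrac14(m+1)^{-2-2\pi}\ \le\ \sup_{P_B}\Gamma\ \le\ m^{-1-\ln4+o(1)}.$$

## 6. Discussion

We have determined the optimal exponent for the share of credit that a Markovian flow can guarantee in the prepend/append MDP. The limit comes from the geometry of the MDP, so a larger network or a better guide cannot remove it. One extra bit of state does (§A).

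The duel policy needs two hash evaluations per step, and can replace the uniform $P_B$ in trajectory balance without changing the target distribution. Our results describe the flow at the global minimum. We have run no experiments, and we do not claim that the matching forward policy is easy to learn. A hash may be harder for a neural network to fit than a smooth score, and learning the strengths is a natural alternative.

The optimal exponent in Proposition 5.3 remains open. So does the analogous question for graphs, which have many attachment points.

## References

Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

Bengio, Y., Lahlou, S., Deleu, T., Hu, E. J., Tiwari, M., and Bengio, E. GFlowNet foundations. *JMLR*, 2023.

Cavaretta, A. S., Dahmen, W. A., Micchelli, C. A., and Smith, P. W. A factorization theorem for banded matrices. *Linear Algebra Appl.*, 1981.

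da Silva, T., Whitammer, E. S., and Lahlou, S. Path-dependent discrete amortized inference. *ICML*, 2026. arXiv:2608.08644.

Fallat, S. M. and Johnson, C. R. *Totally Nonnegative Matrices*. Princeton University Press, 2011.

Gritsaev, T., Morozov, N., Samsonov, S., and Tiapkin, D. Optimizing backward policies in GFlowNets via trajectory likelihood maximization. *ICLR*, 2025.

Gritsaev, T., Katasonov, E., Sadrtdinov, I., Whitammer, E. S., and Vetrov, D. On the generation order in GFlowNets. arXiv:2610.41648, 2026.

Groot Koerkamp, R. and Pibiri, G. E. The mod-minimizer: a simple and efficient sampling algorithm for long k-mers. *WABI*, 2024.

Kaminsky, K. S., Luks, E. M., and Nelson, P. I. Strategy, nontransitive dominance and the exponential distribution. *Australian J. Statist.*, 1984.

Karlin, S. and McGregor, J. Coincidence probabilities. *Pacific J. Math.*, 1959.

Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: improved credit assignment in GFlowNets. *NeurIPS*, 2022.

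Mohammadpour, S., Bengio, E., Frejinger, E., and Bacon, P.-L. Maximum entropy GFlowNets with soft Q-learning. *AISTATS*, 2024.

Roberts, M., Hayes, W., Hunt, B. R., Mount, S. M., and Yorke, J. A. Reducing storage requirements for biological sequence comparison. *Bioinformatics*, 2004.

Schleimer, S., Wilkerson, D. S., and Aiken, A. Winnowing: local algorithms for document fingerprinting. *SIGMOD*, 2003.

Shen, M. W., Bengio, E., Hajiramezanali, E., Loukas, A., Cho, K., and Biancalani, T. Towards understanding and improving GFlowNet training. *ICML*, 2023.

Vuillemin, J. A unifying look at data structures. *Commun. ACM*, 1980.

Whitney, A. M. A reduction theorem for totally positive matrices. *J. Analyse Math.*, 1952.

Winkler, P. *Mathematical Puzzles: A Connoisseur's Collection*. A K Peters, 2004.

Zhang, D., Malkin, N., Liu, Z., Volokhova, A., Courville, A., and Bengio, Y. Generative flow networks for discrete probabilistic modeling. *ICML*, 2022.

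## A. Appendix: Notes

**Overlap is needed.** For a single repeat-free string, a state of length at least $k$ determines the numbers $i,j$ of left and right deletions so far. Deleting on the left with probability $(i+1)/(i+j+2)$ is a Pólya urn, and gives every $k$-mer credit $1/m$.

**Some strings must be excluded.** On a constant string, the policy sees only the length. The number of left deletions is then a sum of independent Bernoulli variables, and Hoeffding's inequality gives $\sigma_h=e^{-\Omega(m)}$ for $h\le m/4$. Theorem 3.2(a) therefore cannot hold for all $x$ when $h\to\infty$.

**One bit of state is enough.** Add a bit to each backward state, initially 0. While the bit is 0 and $j\ge2$ $k$-mers remain, set it to 1 with probability $1/j$, and otherwise delete on the left. Once the bit is 1, always delete on the right. Every position of every string then has credit $1/m$.

## B. Appendix: Proofs

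### B.1 Properties

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use two standard facts (see Fallat & Johnson, 2011).

**Property 1 (Closure).** Nonnegative bidiagonal matrices are TN, and so are products and submatrices of TN matrices. A matrix stays TN if a column is multiplied by a positive number, or if groups of consecutive columns are replaced by their sums.

**Property 2 (Reduction; Whitney, 1952).** Let $M$ be TN. Suppose its first row is positive in columns $j$ and $j+1$ and zero in all later columns. Subtracting $M(1,j+1)/M(1,j)$ times column $j$ from column $j+1$ gives a TN matrix.

**Property 3 (Protecting marked substrings).** Mark any set of strings of a fixed length $\ell$. At states longer than $\ell$, look at the first and last substrings of length $\ell$. If exactly one is marked, delete at the other end. Otherwise toss a fair coin. If $x$ has $N\ge1$ marked occurrences, this policy reaches the $t$-th with probability $\binom{N-1}{t-1}2^{1-N}$.

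*Proof.* A marked occurrence is lost only when both ends are marked, and then each side is equally likely. This happens exactly $N-1$ times. ∎

**Lemma B.1 (Outer entries of a TN matrix).** *Let $M$ be TN, with $T$ nonzero rows, each of sum at most one. Let $y_t$ and $z_t$ be the columns of the first and last nonzero entries of row $t$. Suppose that $y_1<\dots<y_T$ and $z_1<\dots<z_T$. Then*
$$\Pi(M)\triangleq\prod_{t=1}^TM(t,y_t)\,M(t,z_t)\le4^{-\nu},\qquad \nu=\#\{(s,t):s\le t,\ y_t<z_s\}.$$

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Delete all zero columns, so that $y_1=1$. This changes neither $\Pi$ nor $\nu$.

The first row is now positive in columns $1,\dots,z_1$. Indeed, suppose $M(1,j)=0$ with $j<z_1$. For $t>1$, the minor on rows $1,t$ and columns $j,z_1$ equals $-M(1,z_1)M(t,j)$. This forces column $j$ to be zero.

Put $S_j=\sum_{j'\ge j}M(1,j')$ and $q_j=M(1,j)/S_j$. For $j=z_1-1,\dots,1$ in turn, perform the following step:

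1. Subtract $(1/q_j-1)$ times column $j$ from column $j+1$.
2. Divide column $j$ by $q_j$.

Just before step $j$, the first row has $M(1,j)$ in column $j$, has $S_{j+1}$ in column $j+1$, and is zero afterwards. Since $1/q_j-1=S_{j+1}/M(1,j)$, Properties 1 and 2 show that the matrix stays TN. Each step also preserves all row sums.

Consider a row $t\ge2$. Its entries left of column $y_t$ stay zero. Its entries from column $z_t$ onward are untouched, because $z_t>z_1$. Its entry in column $y_t$ is divided by $q_{y_t}$ if $y_t<z_1$, and is otherwise unchanged.

Let $M'$ consist of rows $2,\dots,T$ of the final matrix. It satisfies the hypotheses with the same $y_t$ and $z_t$. In the original first row,
$$M(1,z_1)=S_1\prod_{j<z_1}(1-q_j),\qquad M(1,1)=S_1q_1,$$
where $q_1=1$ if $z_1=1$. Hence
$$\Pi(M)=\Pi(M')\;S_1^2\prod_{j<z_1}(1-q_j)\prod_{t:\,y_t<z_1}q_{y_t}.$$

The $y_t$ are distinct, so each $q_{y_t}$ can be paired with its own factor $1-q_{y_t}$. Each pair has product at most $1/4$, and $S_1\le1$. This gives a factor $1/4$ for every pair $(1,t)$ counted by $\nu$. The induction hypothesis for $M'$ accounts for the other pairs. ∎

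### B.2 Arbitrary backward policies

*Proof of Theorem 4.1.* Let $w$ be the infinite string that defines the source. The *offset* of a substring of $w$ is the number of letters before it. For $0\le t<T$, let $x_t$ be the substring of length $n$ at offset $th$. Each $x_t$ has the law of $x$.

Fix $w$. A backward step leaves the offset unchanged or increases it by one. Since $P_B$ is Markovian, the probabilities depend only on the current length and offset. The step at each length is therefore a nonnegative bidiagonal matrix indexed by offsets.

Let $d=Bh-1\le m-1$. Define $M(t,u)$ as the probability that, after $d$ deletions from $x_t$, the offset lies in $[uh,(u+1)h)$. By Property 1, $M$ is TN. Row $t$ sums to one and is supported on $t\le u\le t+B-1$.

The entry $M(t,t)$ is the probability of at most $h-1$ left deletions in $d$ steps. This is at least the probability of at most $h-1$ left deletions in $m-1$ steps. The same argument applies on the right, so
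$$M(t,t)\ge c_L(x_t),\qquad M(t,t+B-1)\ge c_R(x_t).$$

Let $G$ be any set of rows on which $c_L$ and $c_R$ are positive. Lemma B.1, applied to these rows, gives
$$\prod_{t\in G}c_L(x_t)c_R(x_t)\le4^{-\nu(G)},\qquad\nu(G)=\#\{(s,t)\in G^2:0\le t-s\le B-2\}.\tag{3}$$

For (1), we may assume that $c_Lc_R>0$ almost surely, since otherwise the expectation is $-\infty$. Take all $T$ rows, so that $\nu(G)\ge(T-B)(B-1)$. Take logarithms and expectations in (3), divide by $2T$, and let $T\to\infty$.

For (2), let $G$ be the set of rows on which both quantities are at least $\eta$. Since $\eta\le1$, (3) gives $T\log_2(1/\eta)\ge\nu(G)$. Any two rows both lie in $G$ with probability at least $1-2\delta$. Hence
$$T\log_2(1/\eta)\ge\mathbb E\,\nu(G)\ge(1-2\delta)(T-B)(B-1),$$
and we again let $T\to\infty$. ∎

*Proof of Proposition 4.2.* The first motif has credit at most $c_L(x)$, and the last has credit at most $c_R(x)$. By (1), one of these is at most $2^{1-B}$ for some $x$ in the support. Property 3, with the motifs marked, gives every occurrence at least $2^{1-B}$. ∎

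*Proof of Proposition 4.3.* Fix $x$ and $i\in\{1,m\}$. Let $g_i\ge a/m$ be the probability that the guide passes through position $i$. Conditional on this event, Jensen's inequality gives $\mathbb E\ln(g/P_B)\ge\ln(g_i/c(i\mid x))$. The event therefore contributes at least
$$\frac am\Big(\ln\frac1{c(i\mid x)}-\ln\frac ma\Big)_+^2$$
to the loss at $x$. The two events are disjoint. By (1) with $h=1$, the average of $\ln(1/c(i\mid x))$ over $x$ and $i\in\{1,m\}$ is at least $(m-1)\ln2$. The claim follows because $t\mapsto t_+^2$ is convex and nondecreasing. ∎

### B.3 Block policy

**Definition B.2 (Block policy).** Let $b=m/h$, and set
$$K=8\lceil b^{1/3}\rceil,\qquad\rho=Kh,\qquad\phi=\min\{1,K/h\}.$$
We take $b$ large enough that $\rho\le m/4$. Let $U$ and $V$ be independent hashes, with ties broken by position.

A *block* is a string with exactly $\rho$ $k$-mers, and its *minimizer* is its $k$-mer of smallest $U$. The block is *marked* if the position of the minimizer within it is a multiple of $h$. A $k$-mer is *flagged* if $V>1-\phi$. A state is *closed* if both its end $k$-mers have larger $V$ than all its interior $k$-mers.

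At states longer than a block, use the policy of Property 3 with the marked blocks. At states with between 2 and $\rho$ $k$-mers, use the first rule that applies:

1. If both end $k$-mers and some interior $k$-mer are flagged, toss a fair coin.
2. If the state has only two $k$-mers, toss a fair coin.
3. If the state is closed, let $l<v<r$ be the positions of its first $k$-mer, its interior $k$-mer of largest $V$, and its last $k$-mer. Delete on the right with probability $(v-l)/(r-l)$.
4. Otherwise, delete at the end whose $k$-mer has the smaller $V$.

At shorter states the policy is arbitrary. Every rule depends only on the current string.

The *span* of a block is the interval of positions from its first flagged $k$-mer to its last.

**Lemma B.3 (Credit inside a block).** *Start from a repeat-free block with $J\ge2$ flagged $k$-mers. Each $k$-mer in its span is reached with probability at least $2^{1-J}/\rho$.*

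*Proof.* Write $[l,r]$ for the state made of $k$-mers $l,\dots,r$. We first claim that a closed state $[l,r]$ with no flagged interior $k$-mer leads to each adjacent pair $[i,i+1]$ inside it with probability $1/(r-l)$.

This is trivial if $r-l=1$. Otherwise rule 3 applies. Suppose it deletes on the right. For $v<r'<r$, the state $[l,r']$ is not closed and its right end has the smaller $V$. So rule 4 continues until the closed state $[l,v]$ is reached. In the same way, a left deletion leads to $[v,r]$. These two states have probabilities $(v-l)/(r-l)$ and $(r-v)/(r-l)$, and the claim follows by induction.

Now start from the block. Suppose the current state has at least two flagged $k$-mers and an unflagged end. Then some interior $k$-mer is flagged, so the state is not closed, and rule 4 deletes an unflagged end. Hence, until we reach the interval between two consecutive flagged $k$-mers, flagged $k$-mers are lost only through rule 1. That rule is used $J-2$ times, so each such interval is reached with probability at least $2^{2-J}$.

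This interval is closed and has no flagged interior $k$-mer. By the claim and rule 2, each of its $k$-mers is then reached with probability at least $1/(2\rho)$. ∎

*Proof of Theorem 5.1.* Index the blocks of $x$ by the positions $1,\dots,m-\rho+1$ of their first $k$-mers. Each block is marked with probability $1/h$. Two consecutive blocks have different minimizers with probability $2/(\rho+1)$. The blocks with a given minimizer form an interval, within which exactly every $h$-th block is marked.

We show that the following four events fail with total probability $O(b^{-1/6})$.

*(i) The number $N$ of marked blocks is at most $b+b^{5/6}+1$.*

If the minimizer changes $Q$ times, then $N\le b+Q+1$. We have $\mathbb EQ\le2b/K\le b^{2/3}$, so Markov's inequality bounds the failure probability by $b^{-1/6}$.

*(ii) The first marked block contains a flagged $k$-mer at a position at most $h$. The last contains one at a position at least $m+1-h$.*

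Except with probability $2/K$, the first $h$ blocks share a minimizer, and then one of them is marked. The probability that the first marked block has an index $l\le h$, while none of the $k$-mers $l,\dots,h$ is flagged, is at most
$$\frac1h\sum_{l=1}^h(1-\phi)^{h-l+1}\le\frac1K.$$
The right end is treated in the same way.

*(iii) Consecutive marked blocks have indices at most $\rho/2$ apart.*

Cut the block indices into runs of length $\rho/4$. It suffices that every complete run contains a marked block. A run with no marked block has more than $K/4$ distinct minimizers.

The $k$-mers common to all blocks of a run make up more than half of the $k$-mers that the run covers. At most one minimizer lies in this common part, and every other minimizer has smaller $U$ than the whole common part. So the $K/4$ smallest values of $U$ covered by the run all lie outside the common part. This has probability at most $2^{-K/4}$, and there are at most $b$ runs.

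*(iv) Every block has at most $9K^2/4$ flagged $k$-mers, including one among its first $\rho/4$ positions and one among its last $\rho/4$.*

Cut the positions $1,\dots,m$ into runs of length $\rho/8$. It suffices that every run has at most $K^2/4$ flagged $k$-mers and every complete run has at least one. This is automatic if $\phi=1$, since then $h\le K$. Otherwise the count in a complete run is binomial with mean $K^2/8$. A Chernoff bound gives failure probability at most $2e^{-K^2/24}$ for each of the $O(b)$ runs.

Now suppose all four events hold. By (iv), the span of block $l$ contains $[l+\rho/4,\,l+3\rho/4]$. By (iii), the spans of consecutive marked blocks intersect, so their union is an interval. By (ii), this interval contains $[h,m+1-h]$.

Every position $i$ in that range thus lies in the span of a marked block. Property 3, Lemma B.3 and the Markov property give
$$c(i\mid x)\ge2^{1-N}\cdot2^{1-9K^2/4}/\rho.$$
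The theorem follows from (i), $K^2=O(b^{2/3})$ and $\rho\le m$. ∎

### B.4 The best guaranteed share

*Proof of Theorem 3.2.* Write $b=m/h$.

**(a)** First suppose that $x$ is repeat-free with probability tending to one. Average Theorem 5.1 over $x$, and fix hashes whose failure probability is at most the average.

Now let $x$ be uniform. Two distinct positions carry the same $k$-mer with probability $|\mathcal A|^{-k}$, whether or not they overlap. So the first case covers $k\ge k'\triangleq\lceil3\log_{|\mathcal A|}n\rceil$.

If $k<k'$, put $e=k'-k=O(\log m)$. We apply the first case to the $m-e$ substrings of length $k'$, and finish in one of two ways.

- If $b\ge\log^2m$, use the margin $h$ and make the last $e$ deletions by fair coins. Each $k$-mer in $[h,m+1-h]$ lies in a $k'$-mer in $[h,m-e+1-h]$. We lose at most a factor $2^{e}=2^{o(b)}$.
- If $b<\log^2m$, then $e=o(h)$. Use the margin $h-e$ and make the last $e$ deletions on the right. This covers the positions $[h-e,m+1-h]$, and $(m-e)/(h-e)=(1+o(1))b$.

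**(b)** Suppose $\sigma_h(x)\ge\gamma$ with probability $1-\delta$, where $\delta\to0$. Let $H=h+\lceil h/b\rceil-1$. Then $H\le h(1+1/b)$, so $\lfloor m/H\rfloor\ge b-2$.

When $\sigma_h(x)\ge\gamma$ and $b$ is large, the positions $h,\dots,H$ have total credit at least $\lceil h/b\rceil\gamma/m\ge\gamma/b^2$. So do their mirror images. Applying (2) with $H$ in place of $h$ gives
$$\gamma\le b^2\,2^{-(1-2\delta)(b-3)}=2^{-(1-o(1))b}.\qquad∎$$

### B.5 Duel policy

*Proof of Theorem 5.2.* Let $\alpha_0,\dots,\alpha_i$ be the strengths of the first $i+1$ $k$-mers. Let $\beta_0,\dots,\beta_j$ be those of the last $j+1$, read from the right. The two lists share at most one $k$-mer. Write $\alpha^*$ and $\beta^*$ for their maxima.

Fix the hash, and take independent exponential variables $X_u$ and $Y_v$ with means $\alpha_u$ and $\beta_v$. Make left deletions at times $X_0,\,X_0+X_1,\dots$ and right deletions at times $Y_0,\,Y_0+Y_1,\dots$. By memorylessness, this reproduces the duel policy until the pair of deletion counts $(i,j)$ is reached or missed.

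Let $\Delta=\sum_{u<i}X_u-\sum_{v<j}Y_v$. The pair $(i,j)$ is reached exactly when $-X_i<\Delta<Y_j$. The difference $Y-X$ of independent exponentials with means $\beta$ and $\alpha$ has density
$$f_{\alpha,\beta}(t)=\frac{\exp(-t_+/\beta-t_-/\alpha)}{\alpha+\beta}.$$
Therefore
$$c(i,j\mid x)=(\alpha_i+\beta_j)\,\mathbb Ef_{\alpha_i,\beta_j}(\Delta)=(\alpha_i+\beta_j)\,f(0),$$
where $f$ is the continuous density of $\sum_{v\le j}Y_v-\sum_{u\le i}X_u$.

We can compute the same density by singling out the variables with means $\alpha^*$ and $\beta^*$. Let $X'$ and $Y'$ be the sums of the remaining variables on each side. Then
$$f(0)=\mathbb Ef_{\alpha^*,\beta^*}(X'-Y')\ge\frac{\mathbb Ee^{-X'/\beta^*}\;\mathbb Ee^{-Y'/\alpha^*}}{\alpha^*+\beta^*}.$$
Evaluating these Laplace transforms, and adding two nonnegative terms, gives
$$\ln\frac1{c(i,j\mid x)}\le\ln\frac{\alpha^*+\beta^*}{\alpha_i+\beta_j}+\sum_{v=0}^j\ln\Big(1+\frac{\beta_v}{\alpha^*}\Big)+\sum_{u=0}^i\ln\Big(1+\frac{\alpha_u}{\beta^*}\Big).\tag{4}$$

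We now average over the hash. The first term of (4) is at most
$$\ln\max\{\alpha^*,\beta^*\}-\tfrac12(\ln\alpha_i+\ln\beta_j).$$
The log-strengths of distinct $k$-mers are independent exponentials with mean $p$, and at most $i+j+2$ are involved. So this term has expectation at most $p\sum_{t=2}^{i+j+2}1/t\le p\ln(i+j+2)$.

For the second term, write $\alpha^*=W^{-p}$. Here $W$ is the minimum of $i+1$ uniform variables, so $\mathbb EW=1/(i+2)$. A $k$-mer shared by the two lists contributes at most $\ln2$. Every other $\beta_v$ is independent of $W$, and contributes
$$\mathbb E\int_0^1\ln\big(1+(W/s)^p\big)\,ds\le\mathbb EW\int_0^\infty\ln(1+t^{-p})\,dt=\frac{\kappa_p}{i+2}.$$
The last equality holds because integration by parts turns the integral into $p\int_0^\infty(1+t^p)^{-1}dt=\pi/\sin(\pi/p)$. The third term of (4) is symmetric. ∎

*Proof of Proposition 5.3.* The value for MaxEnt follows from Stirling's formula, since the binary entropy function, in nats, has average $1/2$ on $[0,1]$.

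For the lower bound, take $p=2$, so that $\kappa_p=\pi$. Average Theorem 5.2 over $x$ and over the $m$ pairs with $i+j=m-1$. Each of the two fractions has average at most $\sum_{i=0}^{m-1}1/(i+2)\le\ln(m+1)$. Hence some fixed hash has
$$\ln(1/\Gamma)\le(2+2\pi)\ln(m+1)+\ln4.$$

For the upper bound, let $J=\lfloor m/\ln m\rfloor$. For each $h\le J$, (1) gives
$$\mathbb E\Big[\ln\frac1{c(h\mid x)}+\ln\frac1{c(m+1-h\mid x)}\Big]\ge\Big(\frac mh-2\Big)\ln4.$$
These $2J$ positions contribute at least $(\ln4-o(1))\,m\ln m$ to $m\ln(1/\Gamma)$. The credits of the other $m-2J$ positions sum to at most one. By Jensen's inequality, they contribute at least $(m-2J)\ln(m-2J)=(1-o(1))\,m\ln m$. ∎
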